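# How small may the weights be in the extrapolated simultaneous subgradient projection method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extrapolated simultaneous subgradient projection method for a strongly monotone, Lipschitz continuous variational inequality over $m$ convex inequalities in $\mathbb R^n$. The lower bound $\delta_k$ on the weight of the longest projection is allowed to vanish together with the step size $\lambda_k$. Without extrapolation, the threshold for convergence is $\delta_k\asymp\lambda_k$. We prove that the extrapolated method converges as soon as $\lambda_k^2=o(\delta_k)$, provided every intersection of constraint sets which is larger than the feasible set has an interior point. For differentiable constraints, each strictly satisfiable, and for nonincreasing steps, this geometric condition is necessary for any gain over $\delta_k\asymp\lambda_k$, and the exponent 2 is optimal unless all constraint boundaries are feasible. Every exponent between 1 and 2 occurs for suitably flat constraint functions. For equal weights and suitable steps of order $1/k$, Slater's condition gives a squared error $O(\sqrt m/k)$, and the factor $\sqrt m$ is optimal.

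*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C25.

*Key words and phrases.* Variational inequality, hybrid steepest descent method, subgradient projection, extrapolation, vanishing weights.

## 1. Introduction

Let $c_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be convex, let $C_i:=\{x:c_i(x)\le0\}$, and suppose that $C:=\bigcap_{i\in I}C_i\ne\emptyset$. Given a strongly monotone and Lipschitz continuous operator $F$, we look for the unique point $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.$$
The hybrid steepest descent method [15, 16] approximates $x^*$ by
$$x^{k+1}=T_kx^k-\lambda_kFT_kx^k,\qquad \lambda_k\ge0,\quad\lambda_k\to0,\quad\sum_k\lambda_k=\infty. \tag{1.1}$$
Cegielski [5] took for $T_k$ a weighted mean of subgradient projections, lengthened by the extrapolation of Pierra [11] and Dos Santos [8]. He proved that this *ESSP method* converges if the longest projection always receives a weight of at least $\delta>0$, and he suggested that the long steps are beneficial. His proof does not detect a benefit, since it applies equally to the *plain method*, in which the extrapolation is omitted.

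In this article we separate the two methods by asking how small the weights may be. We replace $\delta$ by a sequence $\delta_k$, which then has to compete with $\lambda_k$. The question also arises for constant weights, because equal weights give only $\delta=1/m$.

For the feasibility problem, Aharoni and Censor [1] showed that the weights of each set need only have a divergent sum. The convergence theorems for (1.1) known to us use weights bounded away from zero or a uniform regularity of the operators $T_k$; see [2, 6, 7, 9, 12]. Conditions of the type $\lambda_k=o(\delta_k)$ are familiar from hierarchical minimization [4], and we do not regard their sufficiency as new. The closest quantitative result is due to Nedić and Necoara [10], who analyzed extrapolated minibatch steps in strongly convex minimization. Their bound on the squared error has order $cL_N/k$. The regularity constant $c$ can be of order $m$ under uniform sampling, and $1/L_N$ is the smallest extrapolation factor along the run, which can be close to 1.

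We call the system *solid* if each intersection of some of the sets $C_i$ either equals $C$ or has an interior point. Our main results are summarized below.

| | converges if | can fail if |
|---|---|---|
| plain method | $\lambda_k=o(\delta_k)$ | $\delta_k=O(\lambda_k)$ |
| ESSP, solid system | $\lambda_k^2=o(\delta_k)$ | $\delta_k=O(\lambda_k^2)$ |
| ESSP, system not solid | $\lambda_k=o(\delta_k)$ | $\delta_k=O(\lambda_k)$ |

The middle column holds for arbitrary convex $c_i$. The last column holds for *every* system of the stated kind in which the $c_i$ are differentiable, $\inf c_i<0$, and some boundary $\operatorname{bd}C_j$ is not contained in $C$. There the steps are positive and nonincreasing, and failure occurs for a suitable affine $F$, suitable weights and a suitable start.

The reason for the square is the following. At a fixed distance from $C$, a plain step can be as short as $\delta_k$, while an extrapolated step has length of order at least $\sqrt{\delta_k}$. The usual Fejér estimate squares this length and loses the gain. An interior point gives an estimate which is linear in the length. This is a classical observation (see [3, Theorem 2.16]), which we localize in the spirit of [1]. Without an interior point, the long steps can be wasted on jumping across an implicit equation.

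Section 2 fixes the notation and Section 3 describes the method. Section 4 contains the convergence theorem (Theorem 4.2) and the estimate for equal weights (Theorem 4.3). Section 5 shows that the thresholds are sharp (Theorem 5.2).

## 2. Preliminaries

Throughout, $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, $B(p,r)$ is a closed ball, and $t_+:=\max\{t,0\}$.

### 2.1. Solid systems

For $J\subset I$ put $C_J:=\bigcap_{i\in J}C_i$, with $C_\emptyset:=\mathbb R^n$.

**Definition 2.1.** The system $(c_i)_{i\in I}$ is *solid* if $\operatorname{int}C_J\neq\emptyset$ whenever $C_J\ne C$.

The system is solid if $\operatorname{int}C\ne\emptyset$, but also in some cases where Slater's condition fails. Any two sets with interior points form a solid system. So does any family of strictly convex bodies with a common point, because a set $C_J\ne C$ contains two points, whose midpoint is interior. A linear equation, written as two inequalities, together with a nonredundant third constraint is not solid.

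### 2.2. Subgradient projections and flattening

A subgradient projection depends on the function which describes the set, and this will affect the threshold. Fix $q\ge1$. Put $\phi_1(t):=t$. For $q>1$ put $\phi_q(0):=0$ and
$$\phi_q(t):=\exp\Big(-\frac{t^{1-q}}{q-1}\Big),\qquad 0<t\le q^{-1/(q-1)},$$
and continue $\phi_q$ along its tangent line. Then $\phi_q$ is convex and increasing. The function $\psi_q:=\phi_q/\phi_q'$ is increasing, $\psi_q(t)\le t$, and $\psi_q(t)=t^q$ for small $t$.

We apply the method to the convex functions $\phi_q\circ(c_i)_+$, which define the same sets $C_i$. **The case $q=1$ is the method applied to the original system.** For $x\notin C_i$ select $g_i(x)\in\partial c_i(x)$ and put
$$u_i(x):=\frac{g_i(x)}{\|g_i(x)\|},\qquad d_i(x):=\frac{\psi_q(c_i(x))}{\|g_i(x)\|}.$$
For $x\in C_i$ put $u_i(x):=0$ and $d_i(x):=0$. The subgradient projection is $x-d_i(x)u_i(x)$. An index attaining $D(x):=\max_id_i(x)$ is called *remotest*.

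If $x\notin C_i$ and $B(z,\varrho)\subset C_i$, where $\varrho\ge0$, the subgradient inequality at $z+\varrho u_i(x)$ gives
$$\langle u_i(x),x-z\rangle\ge\frac{c_i(x)}{\|g_i(x)\|}+\varrho\ge d_i(x)+\varrho. \tag{2.1}$$
Subgradients are bounded on bounded sets. Hence $d_i$ is bounded away from zero near each point outside $C_i$.

### 2.3. Auxiliary facts

We use the following standard results.

- The subdifferential of a finite convex function is compact-valued and upper semicontinuous. Such a function is differentiable on a dense set. Consequently, the boundary points with a unique unit outer normal are dense in the boundary of a closed convex set with interior [13, §§23–25].
- *Gordan's theorem.* For finitely many vectors $n_j$, either some $v$ satisfies $\langle n_j,v\rangle<0$ for all $j$, or $0$ is a convex combination of the $n_j$.
- *Xu's lemma* [14, Lemma 2.5]. Let $0\le a_{k+1}\le(1-\tau_k)a_k+\tau_k\epsilon_k+b_k$, where $\tau_k\in[0,1]$, $\sum\tau_k=\infty$, $\epsilon_k\to0$, $b_k\ge0$ and $\sum b_k<\infty$. Then $a_k\to0$.

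## 3. The extrapolated method with small weights

Let $w=(\omega_1,\dots,\omega_m)$ have nonnegative entries with sum 1, and let $\alpha\in[\varepsilon,2-\varepsilon]$, where $\varepsilon\in(0,1]$ is fixed. Omitting the argument $x$, put
$$S_1:=\sum_i\omega_id_i,\qquad S_2:=\sum_i\omega_id_i^2,\qquad\sigma:=\frac{S_2}{\|\sum_i\omega_id_iu_i\|^2},$$
and
$$T_{w,\alpha}x:=x-\sum_i\mu_iu_i,\qquad\mu_i:=\alpha\sigma\omega_id_i. \tag{3.1}$$
If $S_2>0$, the denominator of $\sigma$ is nonzero by (2.1). If $S_2=0$, we put $\mu_i:=0$.

The ESSP method is (1.1) with $T_k=T_{w^k,\alpha_k}$, where $\alpha_k\in[\varepsilon,2-\varepsilon]$ and
$$\omega_l^k\ge\delta_k\in(0,1]\quad\text{for some remotest index $l$ at }x^k. \tag{3.2}$$
For $q=1$ and $\delta_k\equiv\delta$ this is method (3.2) of [5], with the extrapolation applied, as usual, to the displacement from $x$. The plain method has $\sigma\equiv1$.

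**Proposition 3.1.** *Let $y=T_{w,\alpha}x$, $s=\|y-x\|$, $z\in C$ and $G=\langle x-y,x-z\rangle$. Then*

(i) $G\ge\sum_i\mu_id_i=s^2/\alpha$ *and* $\|y-z\|^2\le\|x-z\|^2-\varepsilon G$;

(ii) $s\ge\varepsilon\sqrt{S_2}$;

(iii) $G\ge K^{-1}S_2^{(q+1)/(2q)}$ *for $x$ in a bounded set, with $K$ independent of $x$, $w$ and $\alpha$.*

*Proof.* We may suppose that $S_2>0$. By (3.1), $s^2=\alpha^2\sigma S_2=\alpha\sum_i\mu_id_i$. Now (2.1) and the identity $\|y-z\|^2=\|x-z\|^2-2G+s^2$ give (i). Since $\sigma\ge S_2/S_1^2\ge1$, (ii) follows.

On a bounded set, $\psi_q(c_i)$ is at most a multiple of $c_i^q$ and $g_i$ is bounded. So (2.1) gives $\langle u_i,x-z\rangle\ge K_1^{-1}d_i^{1/q}$ for some $K_1$. By Jensen's inequality and $S_1\le\sqrt{S_2}$,
$$\frac{K_1}{\varepsilon}G\ge\sigma\sum_i\omega_id_i^{1+1/q}\ge\sigma S_1^{1+1/q}\ge S_2S_1^{1/q-1}\ge S_2^{(q+1)/(2q)}.\qquad\square$$

Along a run we write
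$$y^k:=T_kx^k,\quad s_k:=\|y^k-x^k\|,\quad G_k:=\langle x^k-y^k,x^k-x^*\rangle,\quad E_k:=\|x^k-x^*\|^2.$$
If $\lambda\le\eta/\kappa^2$, then $\mathrm{Id}-\lambda F$ is Lipschitz continuous with constant $1-\eta\lambda/2$. Therefore
$$\|x^{k+1}-x^*\|\le\max\{\|x^k-x^*\|,\,2\|Fx^*\|/\eta\}\quad\text{if }\lambda_k\le\eta/\kappa^2. \tag{3.3}$$
Thus $x^k$ and $y^k$ are bounded. With $M:=\sup_k\|Fy^k\|$, Proposition 3.1(i) yields
$$E_{k+1}\le E_k-\varepsilon G_k-2\lambda_k\langle Fy^k,y^k-x^*\rangle+M^2\lambda_k^2. \tag{3.4}$$

## 4. Convergence results

Define
$$\theta:=\frac12\ \text{ if the system is solid},\qquad\theta:=\frac{q+1}{2q}\ \text{ otherwise}.$$
We consider the following condition.

**(B)** The iteration indices can be split into consecutive finite blocks $N_\nu=\{k_\nu,\dots,k_{\nu+1}-1\}$ such that
$$\Lambda_\nu:=\sum_{k\in N_\nu}\lambda_k\to0\qquad\text{and}\qquad\inf_\nu\sum_{k\in N_\nu}\delta_k^\theta>0.$$

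Condition (B) holds if $\lambda_k=o(\delta_k^\theta)$. Indeed, then $\sum\delta_k^\theta=\infty$, and we can take blocks on which the sum of $\delta_k^\theta$ lies in $[1,2]$.

Put $\Gamma_\nu:=\sum_{k\in N_\nu}G_k$. In the next two proofs, $K$ denotes constants independent of $k$ and $\nu$.

**Lemma 4.1.** *Assume (B). Suppose that $\Gamma_\nu\to0$ and $x^{k_\nu}\to p$ along a subsequence of blocks. Then $p\in C$, and $\max_{k\in N_\nu}\|y^k-p\|\to0$ along this subsequence.*

*Proof.* Let $J:=\{i:p\in C_i\}$. Choose $r,\gamma>0$ such that $d_i\ge\gamma$ on $B(p,r)$ for all $i\notin J$. If $x^k\in B(p,r)$, Proposition 3.1(i) gives
$$\sum_{i\notin J}\mu_i^k\le G_k/\gamma,\qquad s_k^2\le2G_k.$$
Fix a ball $B(z,\varrho)\subset C_J$, where $\varrho\ge0$. By (2.1),
$$\|y^k-z\|^2\le\|x^k-z\|^2-2\varrho\sum_{i\in J}\mu_i^k+2\|x^k-z\|\sum_{i\notin J}\mu_i^k+s_k^2.$$
Since $s_k\le\sum_{i\in I}\mu_i^k$, we obtain
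$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\varrho s_k+K(G_k+\lambda_k)\quad\text{if }x^k\in B(p,r). \tag{4.1}$$

First take $z=p$ and $\varrho=0$. Induction within a late block of the subsequence shows that its iterates stay in $B(p,r)$, and that
$$\max_{k_\nu\le k\le k_{\nu+1}}\|x^k-p\|^2\le\|x^{k_\nu}-p\|^2+K(\Gamma_\nu+\Lambda_\nu)\to0. \tag{4.2}$$
As $s_k^2\le2\Gamma_\nu$ on $N_\nu$, the assertion on $y^k$ follows.

Suppose that $p\notin C$. Then $D(x^k)\ge\gamma$ on these blocks, so $S_2\ge\gamma^2\delta_k$ by (3.2).

If the system is not solid, Proposition 3.1(iii) gives $\sum_{k\in N_\nu}\delta_k^\theta\le K\Gamma_\nu\to0$, contrary to (B).

If it is solid, then $C_J$ contains a ball $B(z,\varrho)$ with $\varrho>0$, because $p\in C_J\setminus C$. We sum (4.1) over the block and use Proposition 3.1(ii) and (4.2):
$$2\varrho\varepsilon\gamma\sum_{k\in N_\nu}\sqrt{\delta_k}\le\|x^{k_\nu}-z\|^2-\|x^{k_{\nu+1}}-z\|^2+K(\Gamma_\nu+\Lambda_\nu)\to0.$$
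This again contradicts (B). $\square$

**Theorem 4.2.** *Under condition (B), every sequence generated by the ESSP method converges to $x^*$. In particular, this holds if the system is solid and $\lambda_k^2=o(\delta_k)$, and it holds for any system if $\lambda_k^{2q/(q+1)}=o(\delta_k)$.*

*Proof.* By (3.4),
$$E_{k_{\nu+1}}\le E_{k_\nu}-\varepsilon\Gamma_\nu+K\Lambda_\nu,\qquad E_k\le E_{k_\nu}+K\Lambda_\nu\quad(k\in N_\nu). \tag{4.3}$$
Let $\chi>0$. We claim that, for all large $\nu$,
$$E_{k_\nu}\ge\chi\ \Longrightarrow\ E_{k_{\nu+1}}\le E_{k_\nu}-\eta\chi\Lambda_\nu. \tag{4.4}$$
Suppose that (4.4) fails along a subsequence. Then $\Gamma_\nu\to0$ along it by (4.3), and we may assume that $x^{k_\nu}\to p$. By Lemma 4.1, $p\in C$. Hence
$$\langle Fp,p-x^*\rangle\ge\langle Fx^*,p-x^*\rangle+\eta\|p-x^*\|^2\ge\eta\chi.$$
The same lemma gives $\langle Fy^k,y^k-x^*\rangle\ge\eta\chi-o(1)$ uniformly on these blocks. Summing (3.4), we get $E_{k_{\nu+1}}\le E_{k_\nu}-(2\eta\chi-o(1))\Lambda_\nu$, a contradiction.

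Since $\sum\Lambda_\nu=\infty$, (4.4) shows that $E_{k_\nu}<\chi$ infinitely often. For large $\nu$, the sequence $E_{k_\nu}$ can increase only from a value below $\chi$, and then by at most $K\Lambda_\nu\to0$. Together with (4.3), this gives $\limsup_kE_k\le\chi$. As $\chi$ was arbitrary, $x^k\to x^*$. $\square$

For constant weights the gain appears in the error estimate.

**Theorem 4.3.** *Let $q=1$, $\delta_k\equiv\delta$ and $\lambda_k=1/(\eta(k+\bar k))$, where $\bar k\ge\max\{2,\kappa^2/\eta^2\}$. Let $R\ge\max\{\|x^0-x^*\|,2\|Fx^*\|/\eta\}$. Suppose that $z\in C\cap B(x^*,R)$ and $\varrho>0$ satisfy*
$$c_i(z)\le-\varrho\|g_i(x)\|\quad\text{for all }i\in I,\ x\in B(x^*,R)\setminus C_i. \tag{4.5}$$
*Then*
$$\|x^N-x^*\|^2\le\frac{K}{N\sqrt\delta},\qquad N\ge1,$$
*where $K$ depends only on $R$, $\varrho$, $\varepsilon$, $\kappa/\eta$ and $\bar k$. For equal weights the bound is $K\sqrt m/N$.*

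Condition (4.5) holds for some $R$ and $\varrho$ whenever $z$ is a Slater point.

*Proof.* By (3.3), $x^k,y^k\in B(x^*,R)$, so $M\le2\kappa R$. Put $\Delta_k:=\operatorname{dist}(x^k,C)$ and $b_k:=\|x^k-z\|^2\le4R^2$.

By (4.5) and convexity, $(1-t)x^k+tz\in C$ for $t=D(x^k)/(D(x^k)+\varrho)$. Thus $\Delta_k\le2RD(x^k)/\varrho$. Moreover, $\langle u_i,x^k-z\rangle\ge d_i+\varrho$ for each violated constraint, so $\|y^k-z\|^2\le b_k-2\varrho s_k$. Since $s_k\ge\varepsilon\sqrt\delta D(x^k)$,
$$\frac{\varepsilon\varrho^2\sqrt\delta}{R}\Delta_k\le b_k-b_{k+1}+4RM\lambda_k.$$
We multiply by $k+\bar k$ and sum by parts:
$$\sum_{k<N}(k+\bar k)\Delta_k\le\frac{12\kappa R^3}{\eta\varepsilon\varrho^2\sqrt\delta}(N+\bar k). \tag{4.6}$$

Next, $\langle Fy^k,y^k-x^*\rangle\ge\eta\|y^k-x^*\|^2-\|Fx^*\|\operatorname{dist}(y^k,C)$. Also $\operatorname{dist}(y^k,C)\le\Delta_k$ by Proposition 3.1(i). Hence
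$$E_{k+1}\le(1-2\eta\lambda_k)E_k+4\kappa R\lambda_k\Delta_k+4\kappa^2R^2\lambda_k^2.$$
Multiplication by $(k+\bar k)(k+\bar k-1)$ makes the terms with $E_k$ telescope, and we get
$$(N+\bar k-1)(N+\bar k-2)E_N\le\bar k^2R^2+\frac{4\kappa R}{\eta}\sum_{k<N}(k+\bar k)\Delta_k+\frac{4\kappa^2R^2}{\eta^2}N.$$
Now (4.6) completes the proof. $\square$

**Example 4.4.** We work in the plane, $x=(\xi,\zeta)$, with $q=1$, equal weights, $\alpha_k=1$ and $\lambda_k=1/(k+2)$. If the violated constraints are $\zeta\le0$ and $1/\beta$ copies of $\xi\le0$ (or of $-\xi\le0$), then (3.1) reads
$$T(\xi,\zeta)=\frac{(1-\beta)\xi\zeta}{\xi^2+\beta^2\zeta^2}(-\beta\zeta,\xi). \tag{4.7}$$

(a) *The factor $\sqrt m$ is optimal, and extrapolation is needed for it.* Take $m-1\ge4$ copies of $\xi\le0$ and the constraint $\zeta\le0$, so that $\beta=1/(m-1)$. Let $F=\mathrm{Id}-(1,1)$ and $x^0=(1,1)$. Then $x^*=0$, and Theorem 4.3 applies with $R=3$, $z=(-1,-1)$ and $\varrho=1$ for every $m$.

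Suppose that $\lambda_k^2\ge4\beta$, $\xi_k\ge\lambda_k/2$ and $0<\zeta_k\le1$. By (4.7),
$$\xi_{k+1}\ge\lambda_k-\beta/\xi_k\ge\lambda_k/2,\qquad 1\ge\zeta_{k+1}\ge\zeta_k\frac{1-\beta}{1+\beta}\ge\zeta_k-2\beta.$$
By induction, $\zeta_k\ge1/2$ for $k\le\frac12\sqrt{m-1}-1$. So the ESSP method needs $\Theta(\sqrt m)$ iterations to bring the error below $1/2$. The plain method has $\zeta_k\ge(1-1/m)^k$ and needs more than $m/2$ iterations.

(b) *The gain can disappear if the system is not solid.* Take $l\ge20$ copies of each of $\xi\le0$ and $-\xi\le0$, and the constraint $\zeta\le0$. Here $m=2l+1$ and $\beta=1/l$. Let $F=\mathrm{Id}-(0,1)$ and $x^0=(\sqrt\beta,1)$, so that again $x^*=0$.

Put $\rho_k:=|\xi_k|/(\sqrt\beta\,\zeta_k)$, let $\zeta_k'$ be the second coordinate of $Tx^k$, and put $h_k:=(k+1)\zeta_k'$. By (4.7),
$$\zeta_k'=\zeta_k\frac{1-\beta}{1+\beta/\rho_k^2},\qquad(k+2)\zeta_{k+1}=h_k+1,\qquad\log\rho_{k+1}=-\log\rho_k-\log(1+1/h_k).$$
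We have $\rho_0=1$, $h_0\ge1/2$ and $0<\zeta_k\le1$. If $\rho_k\ge1/3$, then $\zeta_k'\ge(1-10\beta)\zeta_k$. If also $1\le k\le l/20$, this gives $h_k\ge h_{k-1}$. If $h_0\le\dots\le h_k$, the alternating series estimate gives $|\log\rho_{k+1}|\le\log3$. By induction, $\zeta_k\ge1-10\beta k\ge1/2$ for $k\le l/20$. Thus even the ESSP method needs $\Omega(m)$ iterations.

## 5. Sharpness of the thresholds

We say that $c_j$ is *regular at $p$* if $c_j(p)=0$ and $\partial c_j(p)\subset\{tn_j:t>0\}$ for a unit vector $n_j$. If $\inf c_j<0$, this holds at each boundary point of $C_j$ with a unique unit outer normal.

The next lemma shows that a small weight on a remote constraint acts as an adjustable overshoot across a nearby one.

**Lemma 5.1.** *Let $p\notin C$, and let $c_j$ be regular at $p$ for all $j$ in a nonempty set $J$. There are $r\in(0,1/8]$ and $K\ge1$ such that $B(p,r)\cap C=\emptyset$ and the following hold for $j\in J$ and $x\in B(p,r)$.*

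(i) *Each $g\in\partial c_j(x)$ satisfies $K^{-1}\le\|g\|\le K$ and $\big\|g/\|g\|-n_j\big\|\le1/8$. Moreover, $K^{-1}c_j(x)_+^q\le d_j(x)\le Kc_j(x)_+^q$.*

(ii) *Let $d:=d_j(x)>0$ and $\alpha\in[\varepsilon,2-\varepsilon]$, and let $l$ be remotest at $x$. For each $e\in(0,r]$ there is a weight $w$ with $\omega_l\ge de/K$ such that $y(e):=T_{w,\alpha}x$ is continuous in $e$ and satisfies*
$$y(e)=x-\alpha d\,u_j(x)-e\,v(e),\qquad\|v(e)-n_j\|\le\tfrac14, \tag{5.1}$$
$$\|y(e)-p\|^2\le\|x-p\|^2+Ke^2. \tag{5.2}$$

*Proof.* For small $r$, part (i) follows from upper semicontinuity of the subdifferential. Near $p$ we have $\gamma\le D(x)\le\bar\gamma$ with positive constants. We decrease $r$ so that $96r\le\varepsilon\gamma$. By (2.1), $d\le r$, and therefore $l\ne j$.

Write $D=D(x)$ and put
$$s:=\alpha d+e\le3r,\qquad b:=\alpha D-2s\langle u_j,u_l\rangle\in[\varepsilon\gamma/2,\,3\bar\gamma].$$
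The equation $\mu(b-\mu)=se$ has the root
$$\mu=\frac{2se}{b+\sqrt{b^2-4se}}\in\Big[\frac{se}b,\frac{2se}b\Big].$$
This root is continuous in $e$, and $\mu\le e/8$. The equation is equivalent to
$$\|su_j+\mu u_l\|^2=\alpha(sd+\mu D). \tag{5.3}$$

Take $\omega_j=ts/d$, $\omega_l=t\mu/D$ and all other weights zero, where $t$ normalizes the sum. By (5.3), $\sigma=1/(\alpha t)$. Hence $y(e)=x-su_j-\mu u_l$, which gives (5.1). Furthermore, $\omega_l/\omega_j\ge de/(bD)$, so $\omega_l\ge de/K$ for large $K$.

Finally, (2.1) and (5.3) give, with a constant $K_1$,
$$\|y(e)-p\|^2-\|x-p\|^2\le-(2-\alpha)sd+(2r+2D)\mu\le s(K_1e-\varepsilon d).$$
The right-hand side is positive only if $d<K_1e/\varepsilon$, and then it is at most a multiple of $e^2$. This proves (5.2). $\square$

**Theorem 5.2.** *Suppose that $\inf c_i<0$ for each $i$. Let $\lambda_k$ be positive and nonincreasing as in (1.1), and let $\alpha_k\in[\varepsilon,2-\varepsilon]$ be any prescribed sequence. Assume one of the following.*

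(a) *$\operatorname{bd}C_j\not\subset C$ for some $j$, and $\delta_k=O(\lambda_k^2)$.*

(b) *The system is not solid, each $C_i$ has a unique unit outer normal at each boundary point, and $\delta_k=O(\lambda_k^{2q/(q+1)})$.*

*Then there are an operator $F=L(\mathrm{Id}-a)$ with $L>0$ and $a\in\mathbb R^n$, an index $k'$, a point $x^{k'}$ and weights satisfying (3.2) such that the ESSP iterates $x^k$, $k\ge k'$, stay at a positive distance from $C$. In case (a) they converge to a point outside $C$.*

*Proof.* We write $\tau_k:=L\lambda_k$. In both parts $L$ is chosen first. Then $k'$ is taken so large that $\tau_k\le1/2$ and all values of $e$ used below are at most $r$.

**(a)** The set $\operatorname{bd}C_j\setminus C$ is relatively open in $\operatorname{bd}C_j$, so it contains a point $p$ at which $c_j$ is regular. We apply Lemma 5.1 with $J=\{j\}$ and take $F=L(\mathrm{Id}-p-n_j)$. Put
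$$t_k:=\Big(\frac{\tau_k}{16K}\Big)^{1/q},\qquad\bar e_k:=2\tau_k+2K(t_k-t_{k+1}).$$
We shall maintain $c_j(x^k)=t_k$ and $x^k\in B(p,r/2)$. We start at a point $x^{k'}=p+tn_j$ with $c_j(x^{k'})=t_{k'}$. By Lemma 5.1(i) there is one with $0<t\le Kt_{k'}$.

Given such an $x^k$, we have $d\ge\tau_k/(16K^2)$ and $\alpha_kd\le\tau_k/8$. For $e\in[\tau_k/4,\bar e_k]$ the next iterate would be
$$x(e)=x^k-\alpha_kd\,u_j(x^k)-e\,v(e)+\tau_kn_j-\tau_k(y(e)-p).$$
For large $k'$, both $y(e)$ and $x(e)$ lie in $B(p,r)$, so the last term has norm at most $\tau_k/8$.

For $e=\tau_k/4$,
$$\langle u_j(x^k),x(e)-x^k\rangle\ge\tau_k\big(-\tfrac18-\tfrac5{16}+\tfrac78-\tfrac18\big)>0.$$
Hence $c_j(x(e))\ge t_k\ge t_{k+1}$ by convexity.

For $e=\bar e_k$, let $g\in\partial c_j(x(e))$. Then
$$\langle g/\|g\|,x(e)-x^k\rangle\le\tfrac54\tau_k-\tfrac58\bar e_k\le-K(t_k-t_{k+1}).$$
Hence $c_j(x(e))\le c_j(x^k)+\langle g,x(e)-x^k\rangle\le t_{k+1}$.

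By continuity, some $e\in[\tau_k/4,\bar e_k]$ gives $c_j(x(e))=t_{k+1}$, and we use this $e$. Its weight satisfies $\omega_l\ge L^2\lambda_k^2/(64K^3)$. So (3.2) holds if $L$ is large enough.

It remains to control the distance to $p$. We have $\langle n_j,x^k-p\rangle\le Kt_k$, and thus $\langle n_j,y^k-p\rangle\le Kt_k+\tau_k+2\bar e_k$. Since $x^{k+1}-p=(1-\tau_k)(y^k-p)+\tau_kn_j$, inequality (5.2) gives
$$\|x^{k+1}-p\|^2\le(1-\tau_k)\|x^k-p\|^2+\tau_k\epsilon_k+8K^3(t_k-t_{k+1})^2,$$
where $\epsilon_k:=2Kt_k+4\bar e_k+(8K+3)\tau_k\to0$. The last terms are summable, because $t_k$ decreases to zero. Consequently,
$$\|x^{k+1}-p\|^2\le\max\Big\{K^2t_{k'}^2,\ \sup_{i\ge k'}\epsilon_i\Big\}+8K^3\sum_{i\ge k'}(t_i-t_{i+1})^2\le r^2/4$$
for large $k'$. This closes the induction, and Xu's lemma gives $x^k\to p\notin C$.

**(b)** Choose $J_0$ with $C_{J_0}\ne C$ and $\operatorname{int}C_{J_0}=\emptyset$, and choose $p\in C_{J_0}\setminus C$. No direction strictly decreases all constraints of $J_0$ that are active at $p$, since it would lead to an interior point. By Gordan's theorem, there is a nonempty set $J$ of these active indices such that $\sum_{j\in J}\pi_jn_j=0$ with all $\pi_j>0$.

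Put $h:=\max_{j\in J}c_j$. The subgradient inequalities at $p$ and this linear dependence give a constant $K_0$ with
$$|\langle n_j,x-p\rangle|\le K_0h(x)\quad\text{for all }x\in\mathbb R^n,\ j\in J. \tag{5.4}$$
We apply Lemma 5.1 to $J$ and take $F=L(\mathrm{Id}-p)$, so that $x^{k+1}-p=(1-\tau_k)(y^k-p)$.

Choose $H$ such that $t_k:=(H\lambda_k)^{1/(q+1)}$ satisfies $\delta_k\le t_k^{2q}$. Put $A:=\max\{K^2,48K_0\}$. Choose $r'\in(0,r/2]$; if $q>1$, take it so small that $20K^3h^{q-1}\le1$ on $B(p,r')$. For large $k'$ we have $t_k\le1$ and $\tau_k\le t_k^q$.

We shall maintain $h(x^k)\ge t_k$ and $x^k\in B(p,r')$, starting at $x^{k'}=p+K_0t_{k'}n_j$ for some $j\in J$. At step $k$ choose $j\in J$ with $c_j(x^k)=h(x^k)$. Then $d\ge t_k^q/K$, so every $e\in[K^2t_k^q,r]$ gives $\omega_l\ge t_k^{2q}\ge\delta_k$. We use two kinds of moves.

*Long move, used if $q=1$ or $h(x^k)<2t_k$.* By (5.1),
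$$\langle n_j,y(At_k)-y(2At_k)\rangle\ge At_k/4.$$
Thus one of the values $e=At_k$, $e=2At_k$ gives $|\langle n_j,y(e)-p\rangle|\ge At_k/8$, and we use it. With $A':=4KA^2$, (5.4) and (5.2) yield
$$h(x^{k+1})\ge3t_k,\qquad\|y^k-p\|^2\le\|x^k-p\|^2+A't_k^2. \tag{5.5}$$

*Short move, used if $q>1$ and $h(x^k)\ge2t_k$.* We take $e=K^2t_k^q$. For large $k'$, (5.2) shows that $y^k,x^{k+1}\in B(p,r)$, where $h$ is $K$-Lipschitz continuous. By (5.1), $\|x^{k+1}-x^k\|\le5K^2h(x^k)^q$. Hence
$$h(x^{k+1})\ge h(x^k)-5K^3h(x^k)^q\ge\tfrac34h(x^k),\qquad\|y^k-p\|^2\le\|x^k-p\|^2+K^5t_k^{q+1}. \tag{5.6}$$

Both moves preserve $h(x^{k+1})\ge t_{k+1}$. To control the distance to $p$, put
$$Z_k:=t_k\big(3t_k-h(x^k)\big)_+,\qquad\Psi_k:=\|x^k-p\|^2+A'Z_k.$$
After a long move, $Z_{k+1}=0$. If $q>1$, then $Z_k\ge t_k^2$ before it, and if $q=1$, then $t_k^2=H\lambda_k$. After a short move, (5.6) gives $Z_{k+1}=0$ if $h(x^k)\ge4t_k$, and $Z_{k+1}\le Z_k+5\cdot4^qK^3t_k^{q+1}$ otherwise. As $t_k^{q+1}=H\lambda_k$, in all cases
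$$\|y^k-p\|^2+A'Z_{k+1}\le\Psi_k+K'\lambda_k,$$
with $K'>0$ independent of $L$ and $k'$. Since $Z_{k+1}\le3t_k^2$, for large $k'$ we get
$$\Psi_{k+1}\le(1-\tau_k)\Psi_k+K'\lambda_k+3A'\tau_kt_k^2\le(1-\tau_k)\Psi_k+\tau_k\frac{2K'}L.$$
We choose $L\ge2K'/r'^2$ and then $k'$ so large that also $\Psi_{k'}\le r'^2$. Then $\Psi_k\le r'^2$ for all $k\ge k'$, which closes the induction. The iterates remain in $B(p,r')$, and this ball is disjoint from $C$. $\square$

The plain method has the same threshold whether or not the system is solid.

**Proposition 5.3.** *The plain method converges to $x^*$ if $\lambda_k=o(\delta_k)$. If $C_j\ne C$ for some $j$ and $\delta_k=O(\lambda_k)$, then it stays at a positive distance from $C$ for a suitable operator $F=L(\mathrm{Id}-p)$, suitable weights and a suitable start.*

*Proof.* For $\sigma\equiv1$ we have $G\ge\sum_i\mu_id_i\ge s^2/\alpha$ and $G\ge\varepsilon S_2$. So the proofs of Lemma 4.1 (the case without solidity) and Theorem 4.2 apply with $\theta=1$.

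For the second assertion, let $p\in C_j\setminus C$ and $\delta_k\le H\lambda_k$. Choose a ball $B(p,r)$ disjoint from $C$, on which $D\le K$. Give weight $\delta_k$ to a remotest index and the remaining weight to $j$. If $x^k\in B(p,r)$ and $L\lambda_k\le1$, then
$$\|x^{k+1}-p\|\le(1-L\lambda_k)\|x^k-p\|+2KH\lambda_k.$$
For $L\ge2KH/r$, a run started at $p$ at a sufficiently late index stays in $B(p,r)$. $\square$

Call the sequences $\lambda_k,\delta_k$ *admissible* if the ESSP method converges to the solution for every strongly monotone Lipschitz continuous $F$, every starting index and point, all relaxations in $[\varepsilon,2-\varepsilon]$ and all weights satisfying (3.2). Theorems 4.2 and 5.2 give the following classification.

**Corollary 5.4.** *Let each $c_i$ be differentiable with $\inf c_i<0$, and let $\operatorname{bd}C_j\not\subset C$ for some $j$. Let $\lambda_k\in(0,1]$ be nonincreasing as in (1.1). If $\lambda_k/\delta_k^\theta$ has a limit in $[0,\infty]$, then the sequences are admissible if and only if this limit is zero. In particular, $\delta_k=\lambda_k^a$ with $a\ge0$ is admissible if and only if*
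$$a<2\quad\text{for a solid system},\qquad a<\frac{2q}{q+1}\quad\text{for any other system}.$$

For the original description, $q=1$, the critical exponent is therefore exactly 2 or exactly 1. For a system which is not solid, it runs through the whole interval $[1,2)$ as $q$ increases, although the sets $C_i$ do not change. Thus flattening, which shortens the individual subgradient projections, makes the extrapolated method tolerate smaller weights.

We have not determined the threshold for systems which are not solid and whose sets have corners, nor do we claim that (B) is necessary when $\lambda_k/\delta_k^\theta$ oscillates.
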